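# Non-negative kernel expansions with uniformly bounded basis functions: the Gaussian kernel is the only exception

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisiacco and Pillonetto expanded the Gaussian kernel in uniformly bounded basis functions, with weights in $\ell_1$ on a bounded interval and in every $\ell_p$, $p>1$, on the real line. Their basis functions are non-negative in the first case and change sign in the second. We determine how far non-negativity can be kept. On an unbounded closed convex set, the Gaussian kernel has a non-negative expansion exactly when the set contains no line, and every $p>1$ is then reached. On $\mathbb R^d$, the cancellation among the terms of any expansion is exponentially large in the distance, and any positive exponential rate can be achieved. On large cubes, the Taylor expansion asymptotically minimizes the total weight among non-negative expansions. The obstruction characterizes the Gaussian: every other continuous radial kernel that is valid in all dimensions and vanishes at infinity has a non-negative, uniformly bounded expansion on $\mathbb R^d$ with weights in every $\ell_p$, $p>1$. We also show that the known positive random features of the Gaussian kernel are unique up to importance sampling.

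## 1. Introduction

A series expansion of a kernel provides an explicit feature map and a description of the associated reproducing kernel Hilbert space (RKHS). For the Gaussian kernel $G(x,y)=e^{-|x-y|^2}$ on the line, the basic example is the Taylor expansion (Minh et al., 2006; Steinwart et al., 2006)

$$
G(x,y)=\sum_{j\ge0}\varphi_j(x)\varphi_j(y),\qquad \varphi_j(x)=\sqrt{\frac{2^j}{j!}}\,x^je^{-x^2}.\tag{1}
$$

Bisiacco and Pillonetto (2024) asked how small the weights can be if the basis functions must be uniformly bounded. On $[0,N]$ they obtained summable weights by rescaling (1). On the whole line they ruled out summable weights for the Gaussian, Laplace and Cauchy kernels, among others. For the Gaussian kernel they then reached every $\ell_p$, $p>1$, by combining the $\varphi_j$ with suitable signs.

Their first expansion has a property that the second lacks: its basis functions are non-negative. Every truncation of such an expansion is non-negative, and small kernel values are computed without cancellation. This is why positive features are preferred to the Fourier features of Rahimi and Recht (2007) in entropic optimal transport (Scetbon and Cuturi, 2020) and in linear attention (Choromanski et al., 2021). Those works sample from the integral

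$$
G(x,y)=\int_{\mathbb R^d}g(x-t)g(y-t)\,dt,\qquad g(x)=(4/\pi)^{d/4}e^{-2|x|^2}.\tag{2}
$$

Likhosherstov et al. (2022) optimize the sampling law. They also derive discrete features from (1), which become positive once the data are shifted into an orthant.

By (2) and Carathéodory's theorem, the Gaussian kernel has a non-negative expansion on every finite set. In other words, its Gram matrices are completely positive (Berman and Shaked-Monderer, 2003). However, $g$ just fails to belong to the RKHS (Minh, 2010), so no translate of $g$ can be a term of an expansion on $\mathbb R^d$. For the Laplace kernel on the line, a non-negative expansion comes from a time change of the Schauder series of Brownian motion (Ciesielski, 1961). We know of no earlier result that decides the question for the Gaussian kernel on the line or for general radial kernels.

We settle both questions, with sharp quantitative bounds for the Gaussian kernel. The lower bounds adapt the complex-analytic proof of the uncertainty principle of Hardy (1933). The non-negative expansions come from a lemma that turns a positive integral representation into a positive series whenever one dominating term can be split off. Section 2 states the results and Section 3 proves them.

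## 2. The main result

Here $X\subseteq\mathbb R^d$ is the input space, and kernels are defined on $X\times X$. The domain called $\mathbb R^2$ by Bisiacco and Pillonetto thus corresponds to $X=\mathbb R$. Other widths of the Gaussian kernel are obtained from $G$ by dilation.

**Definition 1.** An *expansion* of a kernel $K$ on $X$ is a pointwise identity

$$
K(x,y)=\sum_k\lambda_k\psi_k(x)\psi_k(y),\qquad \lambda_k>0,\quad\psi_k:X\to\mathbb R,
$$

with countably many terms. It is *non-negative* if every $\psi_k\ge0$. Following Bisiacco and Pillonetto, it is a *$(p,\infty)$-expansion* if $(\lambda_k)\in\ell_p$ and the $\psi_k$ are linearly independent and uniformly bounded.

We write $e_k=\sqrt{\lambda_k}\,\psi_k$. For $K>0$, the *total weight* and the *cancellation ratio* of an expansion are

$$
W=\sum_k\|e_k\|_\infty^2,\qquad \kappa(x,y)=\frac{\sum_k|e_k(x)e_k(y)|}{K(x,y)}.
$$

Thus $W$ is the sum of the weights when each $\psi_k$ has sup norm one. A non-negative expansion has $\kappa=1$.

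For the Gaussian kernel, the Cauchy–Schwarz inequality gives $1\le\kappa(x,y)\le e^{|x-y|^2}$. The upper bound is attained at $y=-x$ whenever each basis function is even or odd. This is the case for (1) and for the whole-line expansion of Bisiacco and Pillonetto.

**Proposition 2.** *Let $d\ge1$.*

**(i)** *Let $W_N$ be the infimum of the total weight over all non-negative expansions of $G$ on $[0,N]^d$. Then*

$$
\lim_{N\to\infty}\frac{W_N}{N^d}=\Big(\frac2{\sqrt\pi}\Big)^d,
$$

*and the tensor product of (1) attains this limit.*

**(ii)** *Every expansion of $G$ on $\mathbb R^d$ satisfies, for every point $a$ and unit vector $\theta$,*

$$
\limsup_{r\to\infty}\frac{\log\kappa(a+r\theta,a-r\theta)}{2r}\ \ge\ \sqrt\pi\,\max_k\lambda_k\psi_k(a)^2\ >\ 0.\tag{3}
$$

*Conversely, for every $\tau>0$ there is an expansion that is $(p,\infty)$ for all $p>1$ and has $\kappa(x,y)\le e^{\tau|x-y|}$ everywhere. For $d=1$, the constant $\sqrt\pi$ in (3) cannot be increased.*

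**(iii)** *Let $X$ be closed, convex and unbounded. If $X$ contains a line, then $G$ has no non-negative expansion on $X$. Otherwise it has one that is $(p,\infty)$ for all $p>1$.*

**(iv)** *Let $F\ne0$ be continuous and vanish at infinity, and suppose that $K(x,y)=F(|x-y|)$ is positive semidefinite in every dimension. Then $K$ has a non-negative expansion on $\mathbb R^d$ if and only if $F$ is not of the form $ce^{-r^2/\eta}$. In that case it has one that is $(p,\infty)$ for all $p>1$.*

The negative statements assume neither boundedness nor linear independence. In the positive statements of (ii)–(iv), the value $p=1$ is impossible, as recalled in Section 3.4.

Part (iv) covers the Laplace, Cauchy and Matérn kernels. It also covers the sum of two Gaussian kernels of different widths, however small one of the two positive coefficients is.

The argument behind (i) also applies to continuous families of features.

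**Corollary 3.** *Suppose that $G(x,y)=\int f_\omega(x)f_\omega(y)\,d\nu(\omega)$ on $\mathbb R^d$, where $\nu$ is $\sigma$-finite and $f_\omega(x)\ge0$ is continuous in $x$ and measurable in $\omega$. Then $f_\omega=c_\omega\,g(\cdot-t_\omega)$ for almost every $\omega$, and the image of $c_\omega^2\,d\nu(\omega)$ under $\omega\mapsto t_\omega$ is Lebesgue measure.*

Hence every continuous, non-negative, unbiased random feature for $G$ on $\mathbb R^d$ is an importance sampling scheme for (2).

## 3. Proof of the main result

All the lower bounds use one family of entire functions. The map $\varphi(\zeta)=(\varphi_j(\zeta))_{j\ge0}$ is entire with values in complex $\ell_2$, and

$$
\|\varphi(\zeta)\|^2=e^{2|\zeta|^2-2\operatorname{Re}\zeta^2}=e^{4(\operatorname{Im}\zeta)^2}.
$$

Suppose that $G(x,y)=\int f(x)f(y)\,d\nu$ on $X$, with real $f(x)\in L^2(\nu)$. An expansion is the special case in which $\nu$ is counting measure and $f(x)=(e_k(x))_k$.

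Let $\theta$ be a unit vector with $a+r\theta\in X$ for $|r|<L$, where $L\le\infty$. For these $r$, the vectors $\varphi(r)$ and $f(a+r\theta)$ have the same Gram matrices. There is therefore a real linear contraction $U:\ell_2\to L^2(\nu)$ with $U\varphi(r)=f(a+r\theta)$. It is isometric on the closed span of these $\varphi(r)$ and zero on the orthogonal complement.

Extend $U$ to complex vectors. For real measurable $b$ with $|b|\le1$, put

$$
\Phi_b(\zeta)=e^{4\zeta^2}\int b\cdot U\varphi(\zeta)\cdot U\varphi(-\zeta)\,d\nu .
$$

This function is entire. By the Cauchy–Schwarz inequality,

$$
|\Phi_b(\zeta)|\le e^{4(\operatorname{Re}\zeta)^2}\qquad(\zeta\in\mathbb C).\tag{4}
$$

For real $r$ with $|r|<L$,

$$
\Phi_b(r)=e^{4r^2}\int b\,f(a+r\theta)f(a-r\theta)\,d\nu.\tag{5}
$$

In particular, $|\Phi_b(r)|\le1$ if $f\ge0$. For any expansion, $|\Phi_b(r)|\le\kappa(a+r\theta,a-r\theta)$.

The next lemma is a form of Hardy's argument.

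**Lemma 4.** *Let $\Phi$ be entire and satisfy (4). Suppose that $|\Phi(r)|\le Ce^{\sigma|r|}$ on $\mathbb R$, with $\sigma\ge0$. Then $|\Phi(\zeta)|\le e^{\sigma|\operatorname{Re}\zeta|}$ on $\mathbb C$. In particular, $\Phi$ is constant if $\sigma=0$.*

*Proof.* Assume $C\ge1$. For $\beta>0$ and $\zeta=x+iy$ in the first quadrant, let

$$
\Psi(\zeta)=\Phi(\zeta)e^{-\sigma\zeta+2i\beta\zeta^2},\qquad |\Psi(\zeta)|=|\Phi(\zeta)|e^{-\sigma x-4\beta xy}.
$$

By (4), $|\Psi|\le1$ where $x\le\beta y$. On the positive real axis, $|\Psi|\le C$. The rest of the quadrant is a sector of opening less than $\pi/2$, and $\Psi$ has order at most two. The Phragmén–Lindelöf principle gives $|\Psi|\le C$ in that sector.

Letting $\beta\to0$, we obtain $|\Phi(\zeta)e^{-\sigma\zeta}|\le C$ in the first quadrant. The same argument for $\overline{\Phi(\bar\zeta)}$ covers the fourth quadrant. So $\Phi(\zeta)e^{-\sigma\zeta}$ is bounded in the right half-plane. Its modulus is at most one on the imaginary axis, hence in the whole half-plane. Applying this to $\Phi(-\zeta)$ completes the bound. The last assertion is Liouville's theorem. ∎

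**Lemma 5.** *For all $R,\varepsilon>0$ there is $L>R$ with the following property. If $G(x,y)=\int f(x)f(y)\,d\nu$ with $f\ge0$ on the ball of centre $a$ and radius $L$, then*

$$
\int\Big|e^{4|z|^2}f(a+z)f(a-z)-f(a)^2\Big|\,d\nu\le\varepsilon\qquad(|z|\le R).
$$

*Proof.* Otherwise take a counterexample for each integer $L=n>R$. Write $z=r_n\theta$ with $0\le r_n\le R$, and let $b$ be the sign of the expression inside the absolute value. This gives entire functions $\Phi_n$ that satisfy (4), with

$$
|\Phi_n|\le1\ \text{ on }(-n,n),\qquad \Phi_n(r_n)-\Phi_n(0)>\varepsilon.
$$

By Montel's theorem, a subsequence converges locally uniformly. The limit is not constant, satisfies (4), and is bounded on $\mathbb R$. This contradicts Lemma 4. ∎

### 3.1 The case of a cube: the least total weight

We begin with the upper bound in (i). We have $\varphi_j(x)^2=(2x^2)^je^{-2x^2}/j!$, which increases on $[0,\sqrt{j/2}]$. For $j\ge1$, its maximum is $j^je^{-j}/j!\le(2\pi j)^{-1/2}$. Therefore

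$$
\sum_{j\ge0}\max_{[0,N]}\varphi_j^2\le1+\sum_{1\le j\le2N^2}\frac1{\sqrt{2\pi j}}+\sum_{j>2N^2}\varphi_j(N)^2\le2+\frac{2N}{\sqrt\pi}.
$$

The tensor product of (1) is non-negative on $[0,N]^d$, so $W_N\le(2+2N/\sqrt\pi)^d$.

For the lower bound, we show that a typical basis function has the shape of $g$. Take a sequence $N\to\infty$ along which $W_N/N^d$ tends to its lower limit. For each such $N$, take a non-negative expansion of total weight at most $W_N+1$.

Fix $\delta>0$. Let $\Lambda=\delta\mathbb Z^d$ and $\Lambda_N=\Lambda\cap[0,N]^d$, so that $|\Lambda_N|\ge(N/\delta)^d$. Choose a random pair $(a,k)$, with $a\in\Lambda_N$, with probability $e_k(a)^2/|\Lambda_N|$. Since $G(a,a)=1$, the point $a$ is uniform on $\Lambda_N$. For $z\in\Lambda$ define

$$
Y_N(z)=\begin{cases}e_k(a+z)/e_k(a),&a+z\in\Lambda_N,\\0,&\text{otherwise.}\end{cases}
$$

The functional $J(Y)=\sup_zY(z)^2/\sum_zY(z)^2$ is bounded and continuous on $\{Y\in\ell_1(\Lambda):Y(0)=1\}$. The value $J(Y_N)$ depends only on $k$, and summing first over $a$ gives

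$$
\mathbb E J(Y_N)=\frac1{|\Lambda_N|}\sum_k\max_{\Lambda_N}e_k^2\le\frac{\delta^d(W_N+1)}{N^d}.\tag{6}
$$

We have $Y_N\ge0$, and the expansion gives $\mathbb EY_N(z)\le e^{-|z|^2}$. Thus $\sum_ze^{|z|^2/2}|Y_N(z)|$ has bounded expectation. The sublevel sets of this weighted norm are compact in $\ell_1(\Lambda)$. By Prokhorov's theorem, we may assume that $Y_N$ converges in law in $\ell_1(\Lambda)$ to some $Y\ge0$ with $Y(0)=1$.

Fix $z,z'\in\Lambda$ and put

$$
\Delta(Y)=e^{|z-z'|^2}Y(z)Y(z')-e^{|z+z'|^2}Y(z+z').
$$

The pairs $(a+z,a+z')$ and $(a+z+z',a)$ have the same midpoint. Apply Lemma 5 to both pairs, with $R=1+|z|+|z'|$. It gives

$$
\mathbb E\big[\,|\Delta(Y_N)|\ \big|\ a\,\big]\le2\varepsilon
$$

whenever $a$ is at distance more than $L+R$ from the boundary of the cube. That event has probability tending to one, and $\varepsilon$ is arbitrary. Hence $\Delta(Y_N)\to0$ in probability. Almost surely, then, $\Delta(Y)=0$ for all $z,z'\in\Lambda$.

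Equivalently, $E(z)=e^{2|z|^2}Y(z)$ satisfies $E(z+z')=E(z)E(z')$. Since $E\ge0$ and $E(0)=1$, we have $E(z)=e^{4\langle t,z\rangle}$ for some random $t\in\mathbb R^d$. So $Y(z)$ is proportional to $e^{-2|z-t|^2}$.

Some lattice point lies within $\delta\sqrt d/2$ of $t$. Comparison with an integral in each coordinate gives $\sum_{z\in\Lambda}e^{-4|z-t|^2}\le(1+\sqrt\pi/(2\delta))^d$. It follows that

$$
J(Y)\ge e^{-d\delta^2}\Big(1+\frac{\sqrt\pi}{2\delta}\Big)^{-d}.
$$

Passing to the limit in (6), we obtain

$$
\liminf_{N\to\infty}\frac{W_N}{N^d}\ge e^{-d\delta^2}\Big(\delta+\frac{\sqrt\pi}2\Big)^{-d}.
$$

Letting $\delta\to0$ proves (i).

### 3.2 The case of a domain containing a line: cancellation is unavoidable

We prove (3) for any expansion of $G$ on a set that contains $a+\mathbb R\theta$. We may assume that the left side is finite. Let $\tau$ be any larger number; it is positive because $\kappa\ge1$. Since $\kappa$ is symmetric and locally bounded,

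$$
\kappa(a+r\theta,a-r\theta)\le Ce^{2\tau|r|}\qquad(r\in\mathbb R).
$$

Fix $k$, let $b$ be the indicator of that index, and put $P(y)=\Phi_b(iy)$. By (5) and Lemma 4, $P$ is entire of exponential type at most $2\tau$. Also $P(0)=e_k(a)^2$.

The $k$-th coordinate of $U\varphi(\zeta)$ is $\sum_jc_j\varphi_j(\zeta)$, with real $c_j$ and $\sum_jc_j^2\le1$. Since $e^{-2y^2}\varphi_j(iy)=i^j\varphi_j(y)$, for real $y$ we have

$$
P(y)=\Big|\sum_ji^jc_j\varphi_j(y)\Big|^2\in[0,1].
$$

For continuous, compactly supported $\chi$, Young's inequality gives

$$
\Big\|\int\chi(y)\varphi(y)\,dy\Big\|^2=\iint\chi(y)\overline{\chi(y')}e^{-(y-y')^2}\,dy\,dy'\le\sqrt\pi\,\|\chi\|_2^2 .
$$

By duality, $\int_{\mathbb R}P\le\sqrt\pi$.

By the Paley–Wiener theorem, the Fourier transform $\int P(y)e^{-i\xi y}dy$ vanishes for $|\xi|>2\tau$. For $0<h<\pi/\tau$, all non-constant Fourier coefficients of the periodic function $\sum_{n\in\mathbb Z}P(y+nh)$ therefore vanish. That function equals $h^{-1}\int P$ almost everywhere.

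Since $P$ is non-negative and continuous, $P(0)\le\sqrt\pi/h$. Letting $h\to\pi/\tau$ gives $\tau\ge\sqrt\pi\,e_k(a)^2$. This proves (3), whose right side is positive because $\sum_ke_k(a)^2=1$.

A non-negative expansion would have $\kappa=1$. So the negative statements in (iii) and (iv) follow as well.

*Proof of Corollary 3.* Lemma 5 applies at every centre, for every $R$ and $\varepsilon$. Using first rational $x,y$ and then continuity, we find that for almost every $\omega$

$$
f_\omega(x)f_\omega(y)=e^{-|x-y|^2}f_\omega\Big(\frac{x+y}2\Big)^2\qquad\text{for all }x,y.
$$

If $f_\omega(m)>0$ at one point $m$, taking $y=2m-x$ shows that $f_\omega>0$ everywhere. The continuous function $\log f_\omega(x)+2|x|^2$ is then midpoint affine, hence affine. Thus $f_\omega=c_\omega g(\cdot-t_\omega)$, where we set $c_\omega=0$ and $t_\omega=0$ if $f_\omega=0$. Both parameters are measurable functions of $d+1$ values of $f_\omega$.

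Let $\mu$ be the image of $c_\omega^2\,d\nu$. The diagonal of the kernel gives $\int g(x-t)^2d\mu(t)=1$ for every $x$. Hence the finite measures $e^{-4|t|^2}d\mu(t)$ and $e^{-4|t|^2}dt$ have the same Laplace transform, and they coincide. ∎

### 3.3 Gaussian kernel expansions over $\mathbb R^d$ with the least cancellation

Let $(h_k)$ be an orthonormal basis of $L^2(\mathbb R^d)$ and put $e_k=h_k*g$. By (2) and Parseval's identity, these functions expand $G$. They are linearly independent because convolution with $g$ is injective. This general method is that of Tronarp and Karvonen (2024). We apply it to a basis with small supports.

Fix $D>0$ and enumerate the unit lattice cubes as $Q_1,Q_2,\dots$. Divide $Q_j$ into congruent cubes $S$ of diameter at most $D$ and volume at most $2^{-j}$. Let $(h_k)$ be the union of the Haar bases of all these cubes.

The Haar basis of $S$ contains the normalized indicator of $S$, for which $\|h*g\|_\infty^2\le g(0)^2|S|$. For each dyadic subcube $I$, it also contains $2^d-1$ functions with mean zero, support $I$ and modulus $|I|^{-1/2}$. These satisfy

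$$
\|h*g\|_\infty^2\le\|\nabla g\|_\infty^2\,(\operatorname{diam}I)^2\,|I|.
$$

Set $\lambda_k=\|e_k\|_\infty^2$ and $\psi_k=e_k/\|e_k\|_\infty$. Summing over the dyadic levels shows that the weights attached to $S$ add up to at most $C_d|S|$. Consequently,

$$
\sum_k\lambda_k^p\le\sum_j\sum_{S\subset Q_j}(C_d|S|)^p\le C_d^p\sum_j2^{-j(p-1)}<\infty\qquad(p>1).
$$

To bound the cancellation, expand the squares in $g$:

$$
e^{4r^2}e_k(a+r\theta)e_k(a-r\theta)=\iint h_k(t)h_k(t')g(a-t)g(a-t')e^{4r\langle\theta,t-t'\rangle}\,dt\,dt'.
$$

The right side is $O(e^{4D|r|})$. For finitely supported $b$, Lemma 4 therefore gives $|\Phi_b(r)|\le e^{4D|r|}$. Taking the supremum over such $b$ in (5) yields

$$
\kappa(x,y)\le e^{2D|x-y|}.
$$

The choice $D=\tau/2$ gives the expansion claimed in (ii).

Finally, let $d=1$ and $D=1/n$ with $n\ge2$, and divide $Q_1$ into intervals of length $D$. Let $h_k$ be the normalized indicator of one of them, and let $a$ be its midpoint. As $n\to\infty$,

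$$
\sqrt\pi\,e_k(a)^2=(1+o(1))\sqrt\pi\,g(0)^2D=(1+o(1))\,2D.
$$

The left side of (3) is at most $2D$. So the constant $\sqrt\pi$ is optimal, and (ii) is proved.

### 3.4 Non-negative expansions over unbounded domains

We first recall, in the form needed here, why Bisiacco and Pillonetto's obstruction excludes $p=1$. For all our kernels, the vectors $e(x)=(e_k(x))_k$ have constant non-zero norm, and $\langle e(x),e(y)\rangle\to0$ as $|x|\to\infty$. So $e(x)$ tends weakly to zero, and each $e_k$ vanishes at infinity. If $W$ were finite, dominated convergence would give $K(x,x)\to0$, which is false.

#### 3.4.1 From an integral to a series

Write $f\otimes h$ for the kernel $f(x)h(y)$, and $f^{\otimes2}=f\otimes f$. The sum $f^{\otimes2}+h^{\otimes2}$ is unchanged by the rotation

$$
(f,h)\mapsto(f\cos\phi-h\sin\phi,\ f\sin\phi+h\cos\phi).\tag{7}
$$

Bisiacco and Pillonetto use the angle $\pi/4$ to lower sup norms. We use rotations to remove signs.

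Let $X$ be closed, and let $u>0$ be a bounded continuous function on $X$. Let $C_0(X)$ be the space of continuous functions on $X$ that vanish at infinity. Denote by $\mathcal C_u$ the convex cone of finite-valued kernels

$$
\int f_\omega^{\otimes2}\,d\nu(\omega),\qquad f_\omega\ge0,\quad f_\omega/u\in C_0(X),
$$

where $\nu$ is $\sigma$-finite and $f_\omega(x)$ is measurable in $\omega$.

**Lemma 6.** *Let $K$ have infinite rank on $X$, and suppose that $K-c\,u^{\otimes2}\in\mathcal C_u$ for some $c>0$. Then $K$ has a non-negative expansion that is $(p,\infty)$ for all $p>1$.*

*Proof. Step 1: discretization.* We use a standard martingale expansion. Put $q_\omega=f_\omega/u$. Since $C_0(X)$ is separable, $\omega\mapsto q_\omega$ is Borel measurable. Split the parameter space into countably many sets $\Omega_i$ of finite measure, and choose $\delta_i>0$ with $\sum_i\delta_i^2\nu(\Omega_i)<3c/4$.

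By separability, each $\Omega_i$ has nested countable measurable partitions $\mathcal P_{i,0},\mathcal P_{i,1},\dots$ such that the values of $q$ on each cell of $\mathcal P_{i,n}$ have diameter at most $2^{-n}\delta_i$. Discard null cells. Write $q_E$ for the average of $q$ over a cell $E$, and $E'$ for the parent of $E$.

For each $x$, the cell averages of $q_\omega(x)$ form a martingale that converges to $q_\omega(x)$ in $L^2(\Omega_i)$. Orthogonality of its increments gives

$$
\int_{\Omega_i}q_\omega^{\otimes2}\,d\nu=\sum_{E\in\mathcal P_{i,0}}\nu(E)\,q_E^{\otimes2}+\sum_{n\ge1}\sum_{E\in\mathcal P_{i,n}}\nu(E)\,(q_E-q_{E'})^{\otimes2}.
$$

Here $\|q_E-q_{E'}\|_\infty\le2^{1-n}\delta_i$. Summing over $i$, and adding zero terms if needed to make both lists infinite, we obtain

$$
\frac{K}{u\otimes u}=c+\sum_{j\ge1}A_j^{\otimes2}+\sum_{j\ge1}B_j^{\otimes2}.
$$

Each $A_j$ is bounded and non-negative, and

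$$
\sum_j\|B_j\|_\infty^2\le\frac43\sum_i\delta_i^2\nu(\Omega_i)<c.
$$

All these series converge absolutely by the Cauchy–Schwarz inequality, so they may be rearranged.

*Step 2: positivity.* Choose constants $\alpha_j>0$ and $\beta_j>\|B_j\|_\infty$ with $\sum_j(\alpha_j^2+\beta_j^2)=c$. Rotate each pair $(\beta_j,B_j)$ by $\pi/4$, and each pair $(\alpha_j,A_j)$ by a sufficiently small positive angle. Every resulting function lies between two positive constants.

Multiplying by $u$ gives $K=\sum_jw_j^{\otimes2}$, where each ratio $w_j/u$ lies between two positive constants that depend on $j$.

*Step 3: weights.* Let $m_j=\|w_j\|_\infty^2$. Choose integers $n_j$ with $m_j/n_j\le e^{-j-m_j}$, and replace $w_j$ by $n_j$ copies of $w_j/\sqrt{n_j}$. The new list $(e_k)$ still expands $K$. For every $p>1$,

$$
\sum_k\|e_k\|_\infty^{2p}\le\sum_jm_je^{-(p-1)m_j}e^{-(p-1)j}<\infty.\tag{8}
$$

*Step 4: linear independence.* Process $k=1,2,\dots$ in order. Suppose that the current $e_k$ belongs to $V=\operatorname{span}(e_1,\dots,e_{k-1})$. Choose a partner $l>k$, larger than all previous partners, with $e_l\notin V$. It exists because $K$ has infinite rank.

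Apply (7) to $(e_k,e_l)$ with a small positive angle. The new $e_k$ lies outside $V$. Since $e_k/e_l$ lies between positive constants, the angle can be chosen so that both functions change, at every point, by a factor in $[1/2,2]$.

Each function is modified at most twice. By dominated convergence, the final list still expands $K$, and the sum on the left of (8) remains finite. The final functions are positive and linearly independent. Take $\lambda_k=\|e_k\|_\infty^2$ and $\psi_k=e_k/\|e_k\|_\infty$. ∎

Gaussian kernels and their mixtures are strictly positive definite. They therefore have infinite rank on every infinite set, and it remains only to find $u$.

#### 3.4.2 The Gaussian kernel on a convex set without lines

Let $X$ be as in (iii) and contain no line. The linear functionals that are bounded below on $X$ span the dual of $\mathbb R^d$. Otherwise they would all vanish at some $\theta\ne0$. Since $X$ is an intersection of closed half-spaces, we would then have $X+\mathbb R\theta=X$.

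After a translation, there is consequently an invertible matrix $T$ such that $Tx$ has non-negative coordinates for every $x\in X$. Scale $T$ so that $\|T\|\le1$.

Let $\mu$ and $\mu_T$ be the centred Gaussian measures with covariances $2I$ and $2T^{\mathsf T}T$. Their Laplace transforms are $e^{|z|^2}$ and $e^{|Tz|^2}$. Comparing densities gives $\mu\ge c\mu_T$ with $c=|\det T|$. Put

$$
u(x)=e^{-2|x|^2+|Tx|^2},\qquad f_t(x)=e^{-2|x|^2+\langle t,x\rangle}.
$$

Then $G=\int f_t^{\otimes2}d\mu(t)$, and hence

$$
G(x,y)-c\,u(x)u(y)=\int f_t(x)f_t(y)\,d(\mu-c\mu_T)(t)+c\,u(x)u(y)\big(e^{2\langle Tx,Ty\rangle}-1\big).
$$

The first term on the right belongs to $\mathcal C_u$, because $f_t(x)/u(x)=e^{\langle t,x\rangle-|Tx|^2}$ vanishes at infinity. For the second term, use $e^z-1=\int_0^1ze^{sz}ds$ to write

$$
e^{2\langle Tx,Ty\rangle}-1=2\sum_{i=1}^d\int_0^1\!\!\int q_{i,s,t}(x)\,q_{i,s,t}(y)\,d\mu_T(t)\,ds,
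$$

where

$$
q_{i,s,t}(x)=(Tx)_i\,e^{\sqrt s\,\langle t,x\rangle-s|Tx|^2}.
$$

For $s>0$, these functions are non-negative on $X$ and vanish at infinity. So the second term belongs to $\mathcal C_u$ as well. Lemma 6 completes the proof of (iii).

#### 3.4.3 All the other radial kernels

Schoenberg (1938) proved that a continuous $F(|x-y|)$ is positive semidefinite in every dimension exactly when $F(r)=\int_{[0,\infty)}e^{-sr^2}d\alpha(s)$ for a finite positive measure $\alpha$. If $F$ vanishes at infinity, then $\alpha$ has no atom at zero.

Let $\gamma_v$ be the density of $N(0,vI)$ on $\mathbb R^d$, and put $G_v(x,y)=\gamma_{2v}(x-y)$. A change of variables gives

$$
K=\int_{(0,\infty)}G_v\,d\rho(v),
$$

where $\rho$ is finite on compact subsets of $(0,\infty)$.

If $K$ is not a multiple of a Gaussian kernel, the support of $\rho$ contains two points. Choose $v_0$ strictly between them and put $u=\gamma_{v_0}$. We will represent the wide components of $K$ by finite sums of Gaussians narrower than $u$.

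Fix $v<v_0\le w$ and write $\xi_t=\gamma_v(\cdot-t)$. Each $\xi_t/u$ vanishes at infinity. In particular,

$$
G_v=\int\xi_t^{\otimes2}\,dt\in\mathcal C_u.\tag{9}
$$

By Gaussian convolution,

$$
G_w=\iint\gamma_{2(w-v)}(t-t')\,\xi_t\otimes\xi_{t'}\,dt\,dt',\qquad u=\int\gamma_{v_0-v}(t)\,\xi_t\,dt.
$$

Set $c(v,w)=(2\pi(v_0-v))^d(4\pi(w-v))^{-d/2}$. Since $|t|^2+|t'|^2\ge|t-t'|^2/2$ and $w\ge v_0$, the symmetric function

$$
B(t,t')=\gamma_{2(w-v)}(t-t')-c(v,w)\,\gamma_{v_0-v}(t)\,\gamma_{v_0-v}(t')
$$

is non-negative. Its row integrals $R(t)=\int B(t,t')\,dt'$ are at most one. As in the proof that diagonally dominant non-negative symmetric matrices are completely positive (Kaykobad, 1987), we get

$$
G_w+G_v-c(v,w)\,u^{\otimes2}=\frac12\iint B(t,t')(\xi_t+\xi_{t'})^{\otimes2}\,dt\,dt'+\int(1-R(t))\,\xi_t^{\otimes2}\,dt.\tag{10}
$$

This uses a full copy of $G_v$, which may be more than $K$ contains. To use less, let $Z_1,Z_2,\dots$ be independent standard Gaussian vectors. For every integer $m\ge1$, separating the diagonal and off-diagonal terms gives

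$$
\Big(1-\frac1m\Big)G_w+\frac1mG_v=\int\mathbb E\Big[\Big(\frac1m\sum_{i=1}^m\xi_{t+\sqrt{w-v}\,Z_i}\Big)^{\otimes2}\Big]dt.\tag{11}
$$

The right sides of (10) and (11) belong to $\mathcal C_u$. Adding $1/m$ times (10) to (11), we obtain

$$
G_w+\frac2mG_v-\frac{c(v,w)}m\,u^{\otimes2}\in\mathcal C_u.\tag{12}
$$

Choose a compact interval $I\subset(0,v_0)$ with $\rho(I)>0$. By $\sigma$-finiteness, there is a measurable function $m(w)$ with positive integer values such that

$$
\vartheta:=\frac1{\rho(I)}\int_{[v_0,\infty)}\frac2{m(w)}\,d\rho(w)\le1.
$$

Take $m=m(w)$ in (12). Integrate over $w\ge v_0$ against $\rho$, and over $v\in I$ against $\rho/\rho(I)$. The features in (10) and (11) are jointly measurable in all parameters, so Tonelli's theorem gives

$$
\int_{[v_0,\infty)}G_w\,d\rho(w)+\vartheta\int_IG_v\,d\rho(v)-c\,u^{\otimes2}\in\mathcal C_u .
$$

The constant $c$ is positive because $\rho([v_0,\infty))>0$. It is finite because $c(v,w)$ is bounded on $I\times[v_0,\infty)$.

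The remaining part of $K$ is $\int_{(0,v_0)}(1-\vartheta\mathbf 1_I(v))\,G_v\,d\rho(v)$, which belongs to $\mathcal C_u$ by (9). Thus $K-c\,u^{\otimes2}\in\mathcal C_u$, and Lemma 6 proves (iv). This completes the proof of Proposition 2. ∎

**Remark 7.** The obstruction concerns exact representations that use the same features in both arguments. It does not prevent approximation. Indeed,

$$
\delta^d\sum_{t\in\delta\mathbb Z^d}g(x-t)g(y-t)=G(x,y)\;\delta^d\sum_{t\in\delta\mathbb Z^d}g\Big(\frac{x+y}2-t\Big)^2,
$$

and the factor multiplying $G(x,y)$ tends to one uniformly as $\delta\to0$.

**Remark 8.** The functions $e_k$ of Section 3.3 form an orthonormal basis of the RKHS. Those given by Lemma 6 are linearly independent in the usual sense, as Definition 1 requires, but they need not be orthogonal. We leave open whether orthonormal bases can always be chosen in (iii) and (iv).
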